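\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\cS}{\mathcal S}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lev}{lev}

\title{Sharp Spectral Bounds in the Fill Level\\ for IC($k$) Preconditioners of H-Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the level-based preconditioner IC($k$) of a symmetric H-matrix
$A$ with positive diagonal improves with the fill level $k$. For every ordering,
the preconditioner satisfies $\frac12A\prec M_k\preceq3(A+\delta_k\diag(A))$,
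where $\delta_k=O(\min\{1/k,\log(mk)/k^2\})$ and $m$ is the largest number of
positions in a row of the pattern. The order of $\delta_k$ is best possible. A
similar bound holds for factors computed with unit roundoff $u\ll m^{-2}$ and a
shift of order $m^2u$. For uniformly elliptic nearest-neighbour difference
operators with Dirichlet conditions in two or more dimensions, $M_k$ is
spectrally equivalent to $A+(k+2)^{-2}I$, with constants independent of the
domain, the ordering and $k$. On a cube with mesh size $h$, the preconditioned
condition number therefore has exact order $1+((k+2)h)^{-2}$ under every
ordering. For nonsymmetric H-matrices, the worst-case convergence rate of the
stationary ILU($k$) iteration is exactly $k+2$ times that of Jacobi for the
comparison matrix. For general positive definite matrices, no level prevents
breakdown, but the same recurrences applied to truncated power series never
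break down and give a factor of a shifted matrix with a guaranteed accuracy.
\end{abstract}

\noindent\textbf{Key words.} level of fill, incomplete Cholesky, preconditioning,
spectral equivalence, H-matrix, random walk

\smallskip
\noindent\textbf{MSC codes.} 65F08, 65F10, 65F50, 65G50, 60J10

\section{Introduction}

We consider the conjugate gradient (CG) method for a sparse symmetric positive
definite (SPD) system $Ax=b$, preconditioned by the level-based incomplete
Cholesky factorization IC($k$)~\cite{meva,watts}. The user chooses the fill level
$k$ and the ordering of the unknowns. The cost of these choices can be found by a
symbolic computation. Their benefit is normally found by trial, and we know of no
result that gives its order in $k$, even for the five-point Laplacian.

Our starting point is the study of Scott and T\r{u}ma~\cite{sctu}. They show that
the norms in the error analysis of IC($k$) depend on the scaling of $A$, and find
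that these norms do not predict the iteration count. The count generally follows
the smallest eigenvalue $\lambda_{\min}$ of the preconditioned matrix
$M_k^{-1}A$, for which they have no a priori estimate. Their data suggest one. For
the matrix {\tt bcsstk24} at $k=1,2,3,5,10$, their values of $\lambda_{\min}$ give
\[
 10^4\lambda_{\min}/(k+2)^2=4.1,\quad4.3,\quad4.1,\quad4.3,\quad3.7 .
\]
This is how a \emph{complete} factorization behaves if the diagonal is first
shifted by a multiple of $(k+2)^{-2}$. They also observe that, once a shift is
imposed, raising $k$ achieves little. Their other examples are less regular, and
{\tt bcsstk24} is not an H-matrix, so these numbers serve only as motivation.

We prove that the fill level can be compared with a shift. The main tool is an
exact expansion of $M_k-A$ and of $M_k^{-1}$ in walks on the graph of $A$
(Section~\ref{sec:walks}). The difference $M_k-A$ is the total weight of a family
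of walks that cannot overlap one another. Bounding $M_k$ then amounts to
estimating how often a random walk traces a member of this family.

There are two main results. In Section~\ref{sec:H}, we show that for every
symmetric H-matrix with positive diagonal, every ordering and every $k$,
\begin{equation}\label{eq:intro1}
 \tfrac12A\prec M_k\preceq3\bigl(A+\delta_k\diag(A)\bigr),\qquad
 \delta_k:=\min\Bigl\{\frac1{2K},\ \frac{2\ln(mK^2)}{K^2}\Bigr\}.
\end{equation}
Here and throughout, $K:=k+2$, and $m$ is the largest number of positions in a row
of the level-$k$ pattern. This class contains all Stieltjes matrices and all
strictly diagonally dominant SPD matrices, and it is the standard class for which
IC($k$) is known to exist. Neither the order of $A$ nor the size of its entries
appears in $\delta_k$. Both terms of the minimum, including the logarithm, are
attained up to a constant. We also extend the bound to shifted factorizations in
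floating-point arithmetic.

In Section~\ref{sec:grid}, we treat uniformly elliptic nearest-neighbour operators
on finite subsets of $\bZ^d$, $d\ge2$, with Dirichlet conditions. There the
logarithm disappears and the bound holds in both directions:
\begin{equation}\label{eq:intro2}
 c\,(A+K^{-2}I)\preceq M_k\preceq C\,(A+K^{-2}I).
\end{equation}
The constants depend only on $d$ and the ellipticity ratio. This gives every
preconditioned eigenvalue to within a constant factor, for all orderings at once.

Section~\ref{sec:walks} also contains a sharp bound for ILU($k$) on nonsymmetric
H-matrices. Section~\ref{sec:spd} shows what fails, and what can be recovered, for
general SPD matrices. Earlier work and notation are in
Section~\ref{sec:background}, and Section~\ref{sec:conclusions} summarizes.

\section{Background and Preliminaries}\label{sec:background}

Let $\cS$ be a set of positions that contains the diagonal and the pattern of
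$A\in\mathbb R^{n\times n}$. The incomplete factorization with pattern $\cS$ sets
$g_{ij}=0$ outside $\cS$ and computes
\begin{equation}\label{eq:recurrence}
 g_{ij}=a_{ij}-\sum_{s<\min(i,j)}\frac{g_{is}g_{sj}}{g_{ss}},\qquad(i,j)\in\cS .
\end{equation}
The $g_{ss}$ are the pivots. The preconditioner $M$ has entries
$\sum_{s\le\min(i,j)}g_{is}g_{sj}/g_{ss}$, and agrees with $A$ on $\cS$. In the
symmetric case with positive pivots, $M=LL^T$ with $\ell_{ij}=g_{ij}/\sqrt{g_{jj}}$
for $i\ge j$. A nonpositive pivot is then a \emph{breakdown}.

A \emph{fill path} from $i$ to $j\ne i$ is a path in the graph of $A$ whose
interior vertices are all smaller than $\min(i,j)$. With the usual sum rule for
levels, $\lev(i,j)+1$ is the length of a shortest fill path~\cite{hypo}. The
pattern $\cS_k$ of ILU($k$) and IC($k$) therefore consists of the diagonal and the
pairs joined by a fill path of length less than $K$. We write $M_k$ for the
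corresponding preconditioner. The row count $m$ refers to $\cS_k$, with both
triangles included.

\subsection{Related work}

Meijerink and van der Vorst~\cite{meva} prove that an incomplete factorization of
an M-matrix exists and defines a regular splitting, and Manteuffel~\cite{mant}
extends existence to H-matrices. The left inequality in~\eqref{eq:intro1} belongs
to this classical theory. Comparison theorems for regular splittings~\cite{varga}
show that, for M-matrices, more fill does not slow the stationary iteration, but
they give no rate. For model problems, the dependence on the mesh size at a fixed
level is well understood: the condition number has order $h^{-2}$, which becomes
$h^{-1}$ for modified factorizations~\cite{chel,gust}. Duff and
Meurant~\cite{dume} study the effect of the ordering experimentally.

The closest work on the dependence on $k$ is that of Etter~\cite{etter}. He shows
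that the entries of the complete factor decay exponentially with their level, in
the spirit of~\cite{dms}. For the incomplete factorization he gives an a
posteriori error bound, and conjectures that the discarded entries decay in the
same way. Such estimates are informative once $k$ exceeds about
$\sqrt{\kappa(A)}$, so that $M_k$ is close to $A$. Our bounds cover all $k$,
including those for which $M_k^{-1}A$ is still ill conditioned. Sch\"afer, Sullivan
and Owhadi~\cite{sso} prove exponential accuracy of incomplete Cholesky for
elliptic problems, using a multiresolution basis with an ordering and a pattern
adapted to it. Qian and Sapatnekar~\cite{qisa} interpret the complete factors
through random walks and sample them to construct a different preconditioner.

We borrow several tools: Carne's estimate for powers of a symmetric
matrix~\cite{carne}, Gaussian bounds for random walks~\cite{barlow,delm}, and the
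marking of subwords used in the cluster method of Goulden and Jackson~\cite{goja}.
The backward error bound in Section~\ref{sec:fp} is that of~\cite{sctu}.

\subsection{Notation and scaling}

Absolute values and the symbol $\le$ act entrywise on matrices. For symmetric
matrices, $X\preceq Y$ and $X\prec Y$ mean that $Y-X$ is positive semidefinite and
positive definite, respectively. The spectral norm is $\|\cdot\|$ and the spectral
radius is $\rho(\cdot)$. Real eigenvalues $\lambda_i$ are in increasing order, and
$\kappa=\lambda_{\max}/\lambda_{\min}$.

A matrix with nonzero diagonal is an \emph{H-matrix} if
$\rho(|I-\diag(A)^{-1}A|)<1$. The recurrence~\eqref{eq:recurrence} commutes with
diagonal scaling. For symmetric $A$ with positive diagonal we may therefore work
with
\[
 \widehat A=\diag(A)^{-1/2}A\diag(A)^{-1/2}=I-J
\]
and its preconditioner $\widehat M_k$. The H-matrix condition is then $\rho(|J|)<1$.

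\subsection{Two standard estimates}

Let $X,Y,J,B$ be symmetric, with $|X|\le Y$ and $|J|\le B$, and let $b\ge0$. Then
\begin{equation}\label{eq:signs}
 Y\preceq aI-bB\quad\Longrightarrow\quad X\preceq aI-bJ,
\end{equation}
because $x^TXx\le|x|^TY|x|\le a\,x^Tx-b\,|x|^TB|x|\le x^T(aI-bJ)x$.

\begin{lemma}[Carne's estimate~\cite{carne}]\label{lem:carne}
Let $Q$ be symmetric with $\|Q\|\le1$, and let $V_1,V_2$ be sets at distance at
least $r$ in the graph of $Q$. For $t\ge1$, the block of $Q^t$ with rows in $V_1$
and columns in $V_2$ has norm at most $2e^{-r^2/(2t)}$.
\end{lemma}

\begin{proof}
We have $Q^t=\bE\,\mathcal T_{|\xi|}(Q)$, where $\mathcal T_j$ is the Chebyshev
polynomial of degree $j$ and $\xi$ is a sum of $t$ independent random signs. The
block of $\mathcal T_j(Q)$ has norm at most $1$ and vanishes for $j<r$. Finally,
$\bP(|\xi|\ge r)\le2e^{-r^2/(2t)}$.
\end{proof}

\section{Walk expansion of an incomplete factorization}\label{sec:walks}

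\subsection{The preconditioner and its inverse}

A \emph{walk} of length $t\ge0$ is a sequence of indices $\omega=(v_0,\dots,v_t)$.
Its \emph{weight} for a matrix $J$ is $J(\omega)=\prod_{r=1}^tJ_{v_{r-1}v_r}$. A
subwalk consists of consecutive terms. A \emph{fill walk} is a walk with $t\ge1$
and $v_r<\min(v_0,v_t)$ for $0<r<t$; we allow $v_0=v_t$. It is \emph{discarded} if
$(v_0,v_t)\notin\cS$. A \emph{defect} is a discarded fill walk none of whose proper
subwalks is a discarded fill walk. Every discarded fill walk contains a defect.
Define
\[
 N(J)_{ij}:=\sum_{\substack{\omega:\,i\to j\\ \omega\text{ is a defect}}}J(\omega),
 \qquad
 W(J)_{ij}:=\sum_{\substack{\omega:\,i\to j\\ \omega\text{ contains no defect}}}J(\omega).
\]
If $\rho(|J|)<1$, any sum over distinct walks converges absolutely, since it is
dominated by an entry of $(I-|J|)^{-1}$.

\begin{lemma}[Walk expansion]\label{lem:walk}
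Let $\cS$ contain the diagonal and the pattern of $J$, and let $\rho(|J|)<1$. The
diagonal of $J$ need not vanish. Then
\begin{enumerate}
\item[\textup{(i)}] distinct occurrences of defects in a walk have no step in common;
\item[\textup{(ii)}] the incomplete factorization of $I-J$ has positive pivots, and
$M=I-J+N(J)$;
\item[\textup{(iii)}] $M^{-1}=W(J)$ and $\rho(M^{-1}N(J))<1$;
\item[\textup{(iv)}] if $J$ and $\cS$ are symmetric, then $M\succ\frac12(I-J)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that fill walks occupy the time intervals $[a,b]$ and $[a',b']$, with
$a<a'<b<b'$. The first gives $v_{a'}<v_b$ and the second gives $v_b<v_{a'}$, which
is impossible. Two fill subwalks with a common step are therefore nested, and two
distinct defects cannot be nested.

(ii) Let $f_{ij}$ be the total weight of the fill walks from $i$ to $j$ that have
no discarded proper subwalk. Concatenating such walks from $s$ to $s$ produces
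distinct walks, so $\sum_p|f_{ss}|^p<\infty$ and $|f_{ss}|<1$.

Take a fill walk from $i$ to $j$ of length at least $2$, with largest interior
vertex $s$. Cutting at the visits to $s$ gives a fill walk from $i$ to $s$, some
number $p\ge0$ of fill walks from $s$ to $s$, and a fill walk from $s$ to $j$.
Conversely, for $s<\min(i,j)$, any such pieces form a fill walk with largest
interior vertex $s$. Only the two ends of the walk exceed $s$, so a proper fill
subwalk has no visit to $s$ in its interior and lies within one piece. Hence
\[
 f_{ij}=J_{ij}+\sum_{\substack{s<\min(i,j)\\(i,s),(s,j)\in\cS}}
 \frac{f_{is}f_{sj}}{1-f_{ss}} .
\]
Comparing with~\eqref{eq:recurrence} gives, by induction, $g_{ii}=1-f_{ii}>0$ and
$g_{ij}=-f_{ij}$ at the other positions of $\cS$. Outside $\cS$ we have $J_{ij}=0$,
so $M_{ij}=f_{ij}=N(J)_{ij}$. On $\cS$, $N(J)$ vanishes and $M$ agrees with $I-J$.

(iii) Write $N=N(J)$ and $W=W(J)$. By (i), if a walk without defects is followed
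by a defect and then by any walk, that defect is the first one in the resulting
walk. Cutting each walk at its first defect therefore gives
$(I-J)^{-1}=W+WN(I-J)^{-1}$, that is, $I=WM$. Likewise, $(WN)^p$ is the total
weight of the walks that end as their $p$th defect ends. Thus
$|(WN)^p|\le\sum_{t\ge p}|J|^t\to0$.

(iv) $M$ is SPD by (ii). By (iii), the eigenvalues of $M^{-1}(I-J)=I-M^{-1}N$ are
less than $2$.
\end{proof}

\subsection{Comparison of remainders}

The next lemma bounds the change in the remainder $N$ when the weights are
increased. The bound does not deteriorate as $\rho(B')$ approaches $1$, which is
what allows us to treat ill-conditioned matrices.

\begin{lemma}[Comparison of remainders]\label{lem:compare}
Let $\cS$ be symmetric, and let $B$ and $B'$ be symmetric with pattern in $\cS$,
$0\le B\le B'$ and $\rho(B')<1$. Then
\[
 N(B')-N(B)\prec I-B .
\]
\end{lemma}

\begin{proof}
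Put $G=(I-B)^{-1}$ and $X=N(B')-N(B)\ge0$. The reverse of a defect is a defect, so
$X$ is symmetric. The series $\sum_{p\ge0}(GX)^pG$ is a sum over walks in which
some defects are marked. A marked defect $\omega$ has weight
$B'(\omega)-B(\omega)$, and every other step has its weight in $B$. By
Lemma~\ref{lem:walk}(i), any subset of the defects of a walk can be marked.
Summing over these subsets gives each defect the weight $B'(\omega)$, so each walk
contributes at most its weight for $B'$. Hence
\[
 \sum_{p\ge0}(GX)^p\le\sum_{p\ge0}(GX)^pG\le(I-B')^{-1},
\]
and $\rho(GX)<1$. Since $G$ is SPD, this gives $X\prec G^{-1}$.
\end{proof}

\subsection{Convergence factor of ILU($k$)}

For the pattern $\cS_k$, a defect in the graph of $A$ has at least $K$ steps.
Without symmetry, this fact alone gives the best possible bound.

\begin{proposition}[Convergence factor of ILU($k$)]\label{prop:ilu}
Let $A$ be an H-matrix and $J=I-\diag(A)^{-1}A$. For every ordering,
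\[
 \rho(I-M_k^{-1}A)\le\rho(|J|)^{k+2}.
\]
For each $k$ and each value of $\rho(|J|)$ in $(0,1)$, some M-matrix gives equality.
\end{proposition}

\begin{proof}
Scale the rows so that $A=I-J$. Then $I-M_k^{-1}A=W(J)N(J)$ is the total weight of
the walks that end as their first defect ends. None of these walks is an initial
part of another, and those of nonzero weight have length at least $K$. For
$\rho(|J|)<\varrho<1$, choose $x>0$ with $|J|x\le\varrho x$. The matrix with
entries $|J_{ij}|x_j/(\varrho x_i)$ is substochastic, so it gives total weight at
most $1$ to those of the walks that start at a given vertex. Hence
$|W(J)N(J)|x\le\varrho^Kx$. Letting $\varrho$ decrease to $\rho(|J|)$ proves the bound.

For equality, let $J$ be $\varrho$ times the adjacency matrix of a directed cycle
of length $n=2K$ on which the vertices $n-1$ and $n$ are opposite. The two half
cycles between them are defects. The nonnegative matrix $W(J)N(J)$ thus has
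entries at least $\varrho^K$ in positions $(n-1,n)$ and $(n,n-1)$.
\end{proof}

\section{IC($k$) for H-matrices}\label{sec:H}

\subsection{Spectral bound}

From now on the pattern is $\cS_k$, and $\delta_k$ is as in~\eqref{eq:intro1}. In
the symmetric case, defects with far fewer than $K^2/\ln(mK^2)$ steps have
negligible weight, and Lemma~\ref{lem:compare} controls the others. The matrix
$B'$ below allows for rounding errors in Section~\ref{sec:fp}.

\begin{lemma}[Bound on the remainder]\label{lem:remainder}
Let $A$, $B$ and $B'$ be symmetric, with $0\le B\le B'$ and $\rho(B')<1$. Suppose
that the pattern of $B$ lies in that of $A$, and the pattern of $B'$ lies in
$\cS_k$. Then
\[
 N(B')\preceq2(I-B)+3\delta_kI .
\]
\end{lemma}

\begin{proof}
Let $T>0$ and $z=2^{-1/T}$, and let $N_<$ be the part of $N(B)$ that comes from
defects of length less than $T$. Then
\[
 N(zB)\le N_<+\tfrac12\bigl(N(B)-N_<\bigr)\le\tfrac12\bigl(N(B')+N_<\bigr),
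\]
so $0\le\frac12(N(B')-N_<)\le N(B')-N(zB)$. By Lemma~\ref{lem:compare}
and~\eqref{eq:signs}, $\frac12(N(B')-N_<)\preceq I-zB$. Since $\|B\|<1$ and
$1-z\le(\ln2)/T$,
\begin{equation}\label{eq:split}
 N(B')\preceq2(I-B)+\Bigl(\frac{2\ln2}{T}+\|N_<\|\Bigr)I .
\end{equation}
For $T=K$ we have $N_<=0$, and the last coefficient is less than $3/(2K)$.

For general $T$, let $(i,j)\notin\cS_k$, and let $B_V$ be the principal submatrix
of $B$ on $V=\{s:s<\min(i,j)\}\cup\{i,j\}$. Every defect from $i$ to $j$ stays in
$V$. A shortest path from $i$ to $j$ within $V$ is a fill path, and so has length
at least $K$. By Lemma~\ref{lem:carne},
\[
 (N_<)_{ij}\le\sum_{1\le t<T}(B_V^t)_{ij}\le2Te^{-K^2/(2T)} .
\]
This entry vanishes unless $(i,s),(s,j)\in\cS_k$ for some $s$. Thus $N_<$ is
symmetric with at most $m^2$ nonzeros in a row, and
$\|N_<\|\le2m^2Te^{-K^2/(2T)}$. Put $\Lambda=\ln(mK^2)\ge\ln4$ and
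$T=K^2/(4\Lambda)$. The last coefficient in~\eqref{eq:split} is then at most
\[
 \frac{8\Lambda\ln2}{K^2}+\frac1{2\Lambda K^2}\le\frac{6\Lambda}{K^2}.\qedhere
\]
\end{proof}

\begin{theorem}[Spectral bound for IC($k$)]\label{thm:H}
Let $A$ be a symmetric H-matrix with positive diagonal. For every ordering and
every $k\ge0$,
\[
 \tfrac12A\prec M_k\preceq3\bigl(A+\delta_k\diag(A)\bigr).
\]
Consequently, for $i=1,\dots,n$,
\[
 \frac{\lambda_i(\widehat A)}{3(\lambda_i(\widehat A)+\delta_k)}
 \le\lambda_i(M_k^{-1}A)<2,
 \qquad\text{and}\qquad
 \kappa(M_k^{-1}A)\le6\Bigl(1+\frac{\delta_k}{\lambda_{\min}(\widehat A)}\Bigr).
\]
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:walk}(iv). Since $|N(J)|\le N(|J|)$,
Lemma~\ref{lem:remainder} with $B=B'=|J|$ and~\eqref{eq:signs} give
$N(J)\preceq2\widehat A+3\delta_kI$. Adding $\widehat A$ and undoing the scaling
gives the upper bound. The eigenvalue bounds follow from the Courant--Fischer
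theorem.
\end{proof}

The eigenvalue bounds are unchanged by a symmetric diagonal scaling of $A$, and
$\delta_k$ is known as soon as the symbolic factorization is complete. If the
graph of $A$ is a subgraph of a grid of fixed dimension, then $m$ is bounded by a
polynomial in $K$. In that case $\delta_k=O(K^{-2}\ln K)$, whatever the jumps or
anisotropy in the coefficients.

\subsection{Shifts and finite precision}\label{sec:fp}

Suppose that $\widehat A+\alpha I$, with $\alpha\ge0$, is rounded to a precision
with unit roundoff $u$ and factorized in that precision. We use the standard
floating-point model, without underflow or overflow. Assume $(m+2)u<\frac12$ and
put $\gamma=(m+2)u/(1-(m+2)u)<1$. The analysis of~\cite[Sections~3.1 and~4]{sctu},
which rests on~\cite[Lem.~8.4]{high}, gives
\begin{equation}\label{eq:backward}
 |\widehat A+\alpha I-\widetilde L\widetilde L^T|_{ij}
 \le\gamma\,\bigl(|\widetilde L||\widetilde L^T|\bigr)_{ij}
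\end{equation}
at each position of $\cS_k$ at which the factor $\widetilde L$ has been computed.
It also shows that the computed argument $\tilde x_i$ of the $i$th square root
satisfies
\begin{equation}\label{eq:backpivot}
 |1+\alpha-s_i-\tilde x_i|\le\gamma(s_i+|\tilde x_i|),
 \qquad s_i:=\sum_{j<i}\tilde\ell_{ij}^2 .
\end{equation}
The backward error adds edges at the fill positions and so changes the levels. For
this reason we cannot simply apply Theorem~\ref{thm:H} to the perturbed matrix.

\begin{theorem}[Spectral bound for the computed factor]\label{thm:fp}
Let $\widehat A=I-J$ be symmetric with unit diagonal, put
$\varepsilon=(1+\alpha)m\gamma/(1-\gamma)$, and suppose that
\begin{equation}\label{eq:margin}
 2\varepsilon\le1+\alpha-\rho(|J|).
\end{equation}
Then IC($k$) does not break down, and $\widetilde M_k=\widetilde L\widetilde L^T$
satisfies
\[
 \tfrac14(\widehat A+\alpha I)\prec\widetilde M_k\preceq
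 \tfrac72(\widehat A+\alpha I)+3(1+\alpha)\delta_kI .
\]
\end{theorem}

\begin{proof}
Suppose first that there is no breakdown. Let $\Delta$ agree with
$\widehat A+\alpha I-\widetilde M_k$ on $\cS_k$ and vanish elsewhere. By the
diagonal of~\eqref{eq:backward}, each row of $\widetilde L$ has squared norm at most
$(1+\alpha)/(1-\gamma)$. The Cauchy--Schwarz inequality then gives
$|\Delta_{ij}|\le\varepsilon/m$, so $\||\Delta|\|\le\varepsilon$. Put
\[
 \widetilde J=\frac{J+\Delta}{1+\alpha},\qquad B=\frac{|J|}{1+\alpha},\qquad
 B'=\frac{|J|+|\Delta|}{1+\alpha}.
\]
By~\eqref{eq:margin}, $\rho(B')<1$ and
$\pm\Delta\preceq\varepsilon I\preceq\frac12(\widehat A+\alpha I)$.

The matrix $\widetilde L$ is the exact incomplete factor, with pattern $\cS_k$, of
$(1+\alpha)(I-\widetilde J)=\widehat A+\alpha I-\Delta$. Lemma~\ref{lem:walk}(iv)
therefore gives the lower bound. Since $|N(\widetilde J)|\le N(B')$,
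Lemma~\ref{lem:remainder} and~\eqref{eq:signs} give
\[
 (1+\alpha)N(\widetilde J)\preceq2(\widehat A+\alpha I)+3(1+\alpha)\delta_kI .
\]
Adding $\widehat A+\alpha I-\Delta$ gives the upper bound.

Now suppose that the first breakdown is in row $i$, so that $\tilde x_i\le0$.
By~\eqref{eq:backpivot}, $(1+\gamma)s_i\ge1+\alpha$. Choose $\theta\in(0,1]$ with
$(1+\gamma)\theta^2s_i=1+\alpha$. Let $L'$ be the $i\times i$ matrix formed by the
first $i-1$ computed rows and the row
$(\theta\tilde\ell_{i1},\dots,\theta\tilde\ell_{i,i-1},0)$. Let $J'$ be the leading
$i\times i$ block of $J$ with its last row and column multiplied by $\theta$. Then
\eqref{eq:backward} holds for $I-J'$ and $L'$, and $\rho(|J'|)\le\rho(|J|)$. By the
first paragraph, $L'L'^T$ agrees on $\cS_k$ with a matrix $(1+\alpha)(I-J'')$ whose
pattern lies in $\cS_k$ and for which $\rho(|J''|)<1$. The incomplete factorization
of this matrix reproduces $L'$ and so has last pivot zero. This contradicts
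Lemma~\ref{lem:walk}(ii).
\end{proof}

For an H-matrix with $m^2u\ll1$, a shift of about $2m(m+2)u$
ensures~\eqref{eq:margin}, however large $n$ and $\kappa(\widehat A)$ are. If also
$(1+\alpha)\delta_k\le\alpha$, then $\widetilde M_k$ lies between $\frac14$ and
$\frac{13}2$ times $\widehat A+\alpha I$. As long as these conditions hold, further
levels change the preconditioned eigenvalues by at most a constant factor. For
H-matrices, this is a quantitative form of the stagnation in $k$ reported
in~\cite{sctu}.

\subsection{Sharpness}

\begin{proposition}[Sharpness of $\delta_k$]\label{prop:sharp}
There is an absolute constant $C$ with the following property. For all integers
$k\ge0$ and $1\le\ell\le K$, there are Stieltjes matrices $A$ with unit diagonal,
at most four entries in a row and arbitrarily small $\lambda_{\min}(A)$, such that
\[
 m\le C\ell\,2^{K/\ell}\qquad\text{and}\qquad
 \lambda_{\min}(M_k^{-1}A)\le CK\ell\,\lambda_{\min}(A).
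\]
\end{proposition}

If $\ell\le K/\ln K$, these matrices have $\delta_k=O(1/(K\ell))$, so they attain the
bound on $\lambda_{\min}(M_k^{-1}A)$ in Theorem~\ref{thm:H} up to a constant. For
$\ell=1$, the ratio $\lambda_{\min}(M_k^{-1}A)/\lambda_{\min}(A)$ is $O(K)$. For
$\ell=\lfloor K/\ln K\rfloor$, $m$ is polynomial in $K$ and the ratio is $O(K^2/\ln K)$.

\begin{proof}
Put $r=\lceil K/\ell\rceil$ and $p=18r$. Take a connected $3$-regular graph $\Gamma$
of girth greater than $2p+1$~\cite{ersa}, and replace each edge by a path of length
$\ell$. Balls of radius $K$ in the new graph have $O(\ell2^{K/\ell})$ vertices, which
bounds $m$. Number the new vertices first, and then the vertices of $\Gamma$ in a
uniformly random order.

Run simple random walk on the new graph from its stationary distribution $\pi$. Its
visits to $\Gamma$, with immediate repetitions removed, form a simple random walk
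on $\Gamma$. Each move of this walk takes $\ell^2$ steps on average, and the first
arrival in $\Gamma$ takes at most as many. Put $T=1710(p+1)\ell^2=O(K\ell)$. By
Markov's inequality, the first $p$ moves take more than $T$ steps with probability
at most $1/1710$.

Each of these moves increases the distance in $\Gamma$ from the first vertex with
probability at least $2/3$. The final distance thus has mean at least $6r$ and is
at most $18r$, so it is at least $3r$ with probability at least $1/5$. In that case,
because of the girth, the visited vertices include a geodesic of length $3r$. Of
the at most $\binom{p+1}2\le171r^2$ pairs of visited vertices of $\Gamma$, at least
$r^2$ are then at distance $r$ or more in $\Gamma$. The two visited vertices with
the largest numbers form a uniformly random pair, and the walk contains a fill walk
between them. If their distance in $\Gamma$ is at least $r$, this fill walk is
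discarded, since $r\ell\ge K$.

Averaged over the orderings, the first $T$ steps therefore contain a defect with
probability at least $1/855-1/1710=1/1710$. Fix an ordering for which this holds.
By stationarity, a defect of length at most $T$ starts at time $0$ with probability
at least $1/(1710T)$.

Let $P$ be the transition matrix, $x_i=\sqrt{\pi_i}$, $B_{ij}=x_iP_{ij}/x_j$ and
$A=I-\varrho B$ with $0<\varrho<1$. Then $B$ is symmetric, and
$x^TAx=1-\varrho=\lambda_{\min}(A)$. For a walk $\omega$ from $i$ to $j$ we have
$x_iB(\omega)x_j=\pi_iP(\omega)$, so
\[
 x^TM_kx\ge x^TN(\varrho B)x\ge\varrho^T/(1710T).
\]
The Rayleigh quotient $x^TAx/x^TM_kx$ gives the result whenever $\varrho^T\ge\frac12$.
\end{proof}

\section{IC($k$) on grids}\label{sec:grid}

Let $d\ge2$. Give each edge of $\bZ^d$ a coefficient $\mu_{ij}=\mu_{ji}\in[1,\Theta]$,
and put $\mu_i=\sum_j\mu_{ij}$, with $\mu_{ij}=0$ unless $i$ and $j$ are neighbours.
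For a finite set $\Omega\subset\bZ^d$, let
\begin{equation}\label{eq:grid}
 a_{ii}=\mu_i,\qquad a_{ij}=-\mu_{ij}\quad(i\ne j),\qquad i,j\in\Omega .
\end{equation}
This is the $(2d+1)$-point diffusion operator with Dirichlet conditions, and it is a
Stieltjes matrix. In this section $c$ and $C$ denote positive constants that depend
only on $d$ and $\Theta$ and may change from line to line. We write $\asymp$ for
equality up to such constants.

\begin{theorem}[Spectral equivalence with a shifted matrix]\label{thm:grid}
Let $A$ be given by~\eqref{eq:grid}, with $d\ge2$. For every finite $\Omega$, every
ordering of $\Omega$ and every $k\ge0$,
\[
 c\,(A+K^{-2}I)\preceq M_k\preceq C\,(A+K^{-2}I).
\]
\end{theorem}

The proof shows that, under any ordering, a random walk completes its first defect
after about $K^2$ steps. Extend the numbering of $\Omega$ to a numbering of $\bZ^d$ by
the positive integers, and use it to define fill paths, $\cS_k$ and defects on all of
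$\bZ^d$. A fill path between points of $\Omega$ stays in $\Omega$, so the pattern on
$\Omega$ is unchanged. Inequalities between vertices refer to their numbers, and
$|i-j|_1$ is the lattice distance.

Let $X_0,X_1,\dots$ be the random walk on $\bZ^d$ with transition probabilities
$P_{ij}=\mu_{ij}/\mu_i$, and let $p_t(i,j)=(P^t)_{ij}$. Let $\tau_1<\tau_2<\cdots$ be
the times at which its defects end. These are stopping times. By
Lemma~\ref{lem:walk}(i), the defects that follow the $p$th are exactly the defects of
the walk restarted at time $\tau_p$. We use the standard Gaussian bounds
(see~\cite{delm} and~\cite[Ch.~6]{barlow}): for $t\ge1$,
\begin{align}
 p_t(i,j)&\le Ct^{-d/2}e^{-c|i-j|_1^2/t},\label{eq:gup}\\
 p_t(i,j)&\ge ct^{-d/2}e^{-C|i-j|_1^2/t}
 \quad\text{if $t-|i-j|_1$ is even and nonnegative.}\label{eq:glow}
\end{align}
Maximizing~\eqref{eq:gup} over $t$ gives
\begin{equation}\label{eq:gsup}
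 p_t(i,j)\le C|i-j|_1^{-d}\qquad(i\ne j,\ t\ge0).
\end{equation}

\subsection{Defects are rare}

Levels are distances within subgraphs, which can be much larger than lattice
distances. We therefore need~\eqref{eq:gup} for the distance $\dist_V$ within an
arbitrary set $V$. The argument is a discrete form of Grigor'yan's passage from
diagonal to Gaussian bounds~\cite{grig}.

\begin{lemma}[Gaussian bound within a subgraph]\label{lem:intrinsic}
Let $V\subset\bZ^d$ be finite, let $a,b\in V$, and let $t$ be a power of $2$. Then
\[
 \bP_a(X_0,\dots,X_t\in V,\ X_t=b)\le Ct^{-d/2}e^{-c\dist_V(a,b)^2/t}.
\]
\end{lemma}

\begin{proof}
Let $Q$ have entries $\mu_{ij}/\sqrt{\mu_i\mu_j}$ for $i,j\in V$. Then $\|Q\|\le1$, and
the probability is at most $C(Q^t)_{ab}$. Let $\phi(t,r)$ be the Euclidean norm of the
restriction of $Q^te_a$ to $\{v:\dist_V(a,v)\ge r\}$, where $e_a$ is a coordinate
vector. By~\eqref{eq:gup},
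$\phi(t,r)\le p_{2t}(a,a)^{1/2}\le C_0t^{-d/4}$. With $\beta=3\cdot2^{d/4}$ and
$C_1=\beta^8C_0$, we claim that
\begin{equation}\label{eq:phi}
 \phi(t,r)\le C_1t^{-d/4}e^{-r^2/(18t)}\qquad(r\ge0,\ t=1,2,4,\dots).
\end{equation}
This holds for $t=1$, since $\phi(1,r)=0$ for $r>1$. Assume it for $t$. Splitting
$Q^te_a$ at distance $3r/4$ from $a$ and applying Lemma~\ref{lem:carne} to the inner
part gives
\[
 \phi(2t,r)\le\phi(t,3r/4)+2e^{-r^2/(32t)}\phi(t,0)\le3C_1t^{-d/4}e^{-r^2/(32t)} .
\]
This implies~\eqref{eq:phi} for $2t$ if $e^{r^2/(288t)}\ge\beta$. Otherwise
$e^{r^2/(36t)}<\beta^8$, and the bound $\phi(2t,r)\le C_0(2t)^{-d/4}$ suffices.

Now let $r=\dist_V(a,b)$. Every vertex is at distance at least $r/2$ from $a$ or from
$b$. By~\eqref{eq:phi} and the Cauchy--Schwarz inequality,
\[
 (Q^{2t})_{ab}=(Q^te_a)^T(Q^te_b)\le2C_0C_1t^{-d/2}e^{-r^2/(72t)} .
\]
This proves the lemma for $t\ge2$, and the case $t=1$ is immediate.
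\end{proof}

\begin{lemma}[Defects are rare]\label{lem:rare}
There is an integer $T_0\ge cK^2$ such that, with $z=4^{-1/T_0}$,
\[
 \bE_a\sum_{p\ge1}z^{\tau_p}\le1\qquad\text{for every }a\in\bZ^d .
\]
\end{lemma}

\begin{proof}
For $s\le t$, let $\psi(s,t)$ be the distance from $X_s$ to $X_t$ within the set of
vertices numbered at most $\max(X_s,\dots,X_t)$. Enlarging a set shortens distances,
so $\psi(s,t)\le\psi(s,s')+\psi(s',t)$ for $s\le s'\le t$.

Let $t$ be a power of $2$. Consider the finitely many lattice walks of length $t$ from
$a$ to $b$ with $\psi(0,t)\ge r$, and, if there are any, let $\theta$ be the largest
vertex on them. They all lie in $V=\{1,\dots,\theta\}$, and
$\dist_V(a,b)\ge\max(r,|a-b|_1)$. Applying Lemma~\ref{lem:intrinsic} for each $b$ and
summing gives
\begin{equation}\label{eq:psi}
 \bP_a(\psi(0,t)\ge r)\le Ct^{-d/2}\sum_be^{-c(r^2+|a-b|_1^2)/t}\le Ce^{-cr^2/t}.
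\end{equation}

Let $T_0$ be a power of $2$ and put $r_j=2^{-j/4}k/13$. By~\eqref{eq:psi} and the Markov
property, the probability that, for some $j\ge0$, a dyadic subinterval of $[0,T_0]$ of
length $2^{-j}T_0\ge1$ has $\psi\ge r_j$ is at most
\[
 C\sum_{j\ge0}2^j\exp\bigl(-c\,2^{j/2}k^2/T_0\bigr).
\]
This is at most $\frac14$ if $T_0\le c_0k^2$, for a suitable constant $c_0$. Suppose
that no such subinterval exists. Every subinterval of $[0,T_0]$ with integer ends is a
union of dyadic ones, with at most two of each length. Hence
$\psi(s,t)\le2\sum_jr_j<k$ for all $0\le s\le t\le T_0$. If $X_s,\dots,X_t$ is a fill
walk with $t-s\ge2$, its ends are then joined by a fill walk of length
$\psi(s+1,t-1)+2<K$, so it is not discarded. A single step is never discarded. Thus
$\bP_a(\tau_1\le T_0)\le\frac14$.

If $c_0k^2\ge1$, take for $T_0$ the largest power of $2$ not exceeding $c_0k^2$.
Otherwise take $T_0=1$, for which $\bP_a(\tau_1\le T_0)=0$. In both cases $T_0\ge cK^2$
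and $\bE_az^{\tau_1}\le\frac14+z^{T_0}=\frac12$ for every $a$. The strong Markov
property gives $\bE_az^{\tau_p}\le2^{-p}$.
\end{proof}

\subsection{Defects are unavoidable}

The lower bound comes from a topological obstruction, and this is where $d\ge2$ is
used. Call a fill walk \emph{wide} if its ends are at lattice distance at least $K$.
A wide fill walk is discarded. By the projection of a walk we mean its image in the
plane of the first two coordinates.

\begin{lemma}[Winding forces a wide fill walk]\label{lem:winding}
Suppose that the projection of a closed lattice walk stays at Euclidean distance at
least $K$ from a point $o$ and has nonzero winding number about $o$. Then some cyclic
rotation of the walk contains a wide fill walk.
\end{lemma}

\begin{proof}
Rotate the walk so that it starts at its largest vertex, and suppose that it contains
no wide fill walk. For a fill subwalk from $i$ to $j$, let $\angle(i,j)\in(-\pi,\pi]$
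be the signed angle at $o$ between the projections of $i$ and $j$. These projections
are less than $K$ apart and at least $K$ from $o$, so $|\angle(i,j)|<\pi/3$.

We show by induction on the length that each fill subwalk sweeps the total angle
$\angle(i,j)$ about $o$. This is clear for one step. Cut a longer fill walk at the
visits to its largest interior vertex $s$. The pieces from $s$ to $s$ sweep no angle,
so the total is $\angle(i,s)+\angle(s,j)$. This is congruent to $\angle(i,j)$ modulo
$2\pi$ and differs from it by less than $\pi$, so the two are equal.

The closed walk is a concatenation of fill walks from its largest vertex to itself.
Its winding number is therefore zero, a contradiction.
\end{proof}

\begin{lemma}[Defects are unavoidable]\label{lem:unavoidable}
For every $a\in\bZ^d$, $\bE_a\tau_1\le CK^2$.
\end{lemma}

\begin{proof}
\emph{Closed walks that wind.} Let $|i-j|_1$ be even and at most $3K$.
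By~\eqref{eq:glow}, the walks of length $2K^2$ from $i$ to $j$ have total probability at
least $cK^{-d}$. By~\eqref{eq:gsup} and the strong Markov property, those that reach
distance $\Lambda K$ from $j$ contribute at most $C(\Lambda K)^{-d}$. Fix an integer
$\Lambda\ge4$, depending only on $d$ and $\Theta$, for which the remaining walks still
have total probability at least $cK^{-d}$. Call these remaining walks \emph{legs}.

Given $b_0\in\bZ^d$, take a square of side $2(\Lambda+2)K$ in the first two coordinate
directions with a corner at $b_0$. Let $b_0,b_1,\dots,b_q=b_0$ be points spaced $K$ apart
around it, so that $q=8(\Lambda+2)$, and put $T=2qK^2$. Let $y_0=y_q=b_0$. For $0<r<q$,
choose $y_r$ with $|y_r-b_r|_1\le K$ and $|y_r-b_0|_1$ even; there are at least $cK^d$
choices. Join consecutive $y_r$ by legs. The resulting closed walks have length $T$ and
total probability at least $(cK^d)^{q-1}(cK^{-d})^q\ge cK^{-d}$.

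In projection, the $r$th leg and the segment from $b_{r-1}$ to $b_r$ both lie in the disc
of radius $(\Lambda+1)K$ about $b_r$. This disc is at distance at least $K$ from the
centre $o$ of the square. A linear homotopy to the square thus shows that each of the
closed walks winds once about $o$, and Lemma~\ref{lem:winding} applies to it. Letting
$b_0$ range over the points with $|b_0-a|_1\le K$, we obtain a family of closed walks with
$\sum_\omega P(\omega)\ge c$. Let $U$ be the set of vertices that they visit. Each $i\in U$
satisfies $|i-a|_1\le CK$ and $|i-a|_1\le K+T/2\le T$.

\emph{Counting wide fill walks.} Call a wide fill walk minimal if it contains no other.
Let $\nu_i$ be the probability that the random walk from $i$ begins with a minimal wide
fill walk of length at most $T$. Each walk of the family has a rotation that begins with
such a fill walk. Rotation preserves $P(\omega)$, and at most $T$ closed walks have a given
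rotation. By~\eqref{eq:gsup}, the probability of returning from the end of a wide fill walk
to its start, in any prescribed number of steps, is at most $CK^{-d}$. Hence
\[
 c\le TK^{-d}\sum_{i\in U}\nu_i .
\]

Let $Z$ be the number of defects in the first $3T$ steps of the random walk. Minimal wide
fill walks are the defects for the pattern $\{(i,j):|i-j|_1<K\}$, so they have no step in
common, and each contains a defect for $\cS_k$. Therefore, by~\eqref{eq:glow},
\[
 \bE_aZ\ge\sum_{t=T}^{2T}\sum_{i\in U}p_t(a,i)\nu_i
 \ge cTK^{-d}\sum_{i\in U}\nu_i\ge c .
\]

\emph{From the mean to a probability.} By Lemma~\ref{lem:rare}, $\bE_bZ\le z^{-3T}\le C$
for every $b$. Restarting at $\tau_1$ gives $\bE_aZ\le(1+C)\,\bP_a(\tau_1\le3T)$. Thus
$\bP_a(\tau_1\le3T)\ge c$ for every $a$. By the Markov property,
$\bP_a(\tau_1>3Tj)\le(1-c)^j$ for $j\ge0$, and the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
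Here $J\ge0$, and $J$ is diagonally similar to the restriction $P_\Omega$ of $P$ to
$\Omega$. The same similarity relates the corresponding sums over walks.

Let $z$ be as in Lemma~\ref{lem:rare}. The sum of row $a$ of
$(I-zP_\Omega)^{-1}N(zP_\Omega)$ is the expectation of $\sum_pz^{\tau_p}$, taken over the
defects completed before the walk from $a$ leaves $\Omega$. It is at most $1$. Hence
$\rho((I-zJ)^{-1}N(zJ))\le1$, so $N(zJ)\preceq I-zJ$. Lemma~\ref{lem:compare} now gives
\[
 \widehat M_k=\widehat A+N(J)\preceq\widehat A+2(I-zJ)
 \preceq3\widehat A+2(1-z)I\preceq3\widehat A+CK^{-2}I .
\]

The sum of row $a$ of $W(P_\Omega)$ is at most $\sum_{t\ge0}\bP_a(\tau_1>t)=\bE_a\tau_1$.
By Lemmas~\ref{lem:walk}(iii) and~\ref{lem:unavoidable}, $\rho(\widehat M_k^{-1})\le CK^2$,
that is, $\widehat M_k\succeq cK^{-2}I$. Averaging this with
$\widehat M_k\succ\frac12\widehat A$ gives the lower bound. Since $2d\le a_{ii}\le2d\Theta$,
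undoing the scaling changes only the constants.
\end{proof}

\subsection{Connection to CG convergence}

\begin{corollary}[Preconditioned spectrum on a cube]\label{cor:cube}
In Theorem~\ref{thm:grid}, let $\Omega=\{1,\dots,h^{-1}-1\}^d$. For every ordering, every
$k\ge0$ and $i=1,\dots,n$,
\[
 \lambda_i(M_k^{-1}A)\asymp\min\{1,\,K^2h^2i^{2/d}\},\qquad
 \kappa(M_k^{-1}A)\asymp1+(Kh)^{-2},\qquad
 \kappa(M_k)\asymp\min\{K^2,h^{-2}\}.
\]
\end{corollary}

\begin{proof}
Comparison with the constant coefficient Laplacian gives $\lambda_i(A)\asymp h^2i^{2/d}$.
By Theorem~\ref{thm:grid} and the Courant--Fischer theorem,
$\lambda_i(M_k)\asymp\lambda_i(A)+K^{-2}$ and
$\lambda_i(M_k^{-1}A)\asymp\lambda_i(A)/(\lambda_i(A)+K^{-2})$.
\end{proof}

Any two orderings thus give spectrally equivalent preconditioners. The constants depend
on $\Theta$ and need not be close to $1$, so this is consistent with the differences
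measured in~\cite{dume}. The ordering does change the order of the cost, and it can be
chosen for that purpose alone.

\begin{corollary}[IC($k$) with nested dissection]\label{cor:nd}
In Corollary~\ref{cor:cube}, let $d=2$ and let $h^{-1}$ be a power of $2$. With the nested
dissection ordering, the IC($k$) factor has $O(n\ln K)$ entries and is computed in $O(nK)$
operations. For $K\asymp n^{1/4}\sqrt{\ln n}$, factorization and CG together reduce the
$A$-norm of the error by any fixed factor in $O(n^{5/4}\sqrt{\ln n})$ operations, in exact
arithmetic.
\end{corollary}

\begin{proof}
Let the class of a vertex be the largest $s$ such that $2^s$ divides one of its
coordinates, and number the vertices by increasing class. At most $2^{1-s}n$ vertices have
class $s$. Consider a fill path from such a vertex $j$ to a vertex $i>j$. Its interior
avoids the grid lines with a coordinate divisible by $2^{s+1}$, and $i$ lies on a line with
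a coordinate divisible by $2^s$. If $(i,j)\in\cS_k$, then $i$ therefore lies on one of a
bounded number of lines, within distance $\min\{K,2^{s+2}\}$ of $j$. So column $j$ has
$O(\min\{K,2^s\})$ entries. Summing these counts and their squares gives $O(n\ln K)$ and
$O(nK)$. By Corollary~\ref{cor:cube}, CG needs $O(1+\sqrt n/K)$ iterations, each of cost
$O(n\ln K)$.
\end{proof}

The corresponding bound is $O(n^{3/2})$ both for IC(0) and for the complete
factorization~\cite{george}. An intermediate level reaches, up to the logarithm, the
$O(n^{5/4})$ bound for modified incomplete Cholesky~\cite{gust}, with no modification of
the diagonal.

\section{General SPD matrices}\label{sec:spd}

The H-matrix assumption in Theorem~\ref{thm:H} cannot be replaced by a bound on the
condition number.

\begin{proposition}[No level prevents breakdown]\label{prop:breakdown}
There is an absolute constant $C$ such that, for each $k\ge1$, IC($k$) breaks down in exact
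arithmetic on some SPD matrix of order at most $Ck$ with $\kappa(A)\le C$.
\end{proposition}

\begin{proof}
Let $E$ be the lower shift matrix of order $2p$, and let
$F=(I+\frac23E)^3=I+2E+\frac43E^2+\frac8{27}E^3$. The singular values of $F$ lie in
$[3^{-3},(5/3)^3]$. Put $n=k+2p+1$ and
\[
 L_0=\begin{pmatrix}I_k&0\\0&F\end{pmatrix}+\beta\sum_{j=1}^ke_{j+1}e_j^T,\qquad
 A_0=\begin{pmatrix}L_0L_0^T&\beta e_1\\ \beta e_1^T&1\end{pmatrix}.
\]
For a sufficiently small absolute constant $\beta>0$, the spectrum of $A_0$ lies in a
fixed compact subinterval of $(0,\infty)$. Form $A_\epsilon$ by placing $\epsilon>0$ in the
positions $(k,k+2r+1)$, $1\le r<p$, and in their transposes. Let $\cS$ be the level-$k$
pattern of $A_\epsilon$.

In the graph of $A_\epsilon$, the path $n,1,\dots,k$ is attached to the other vertices only
by the edges from $k$ to $k+1,k+3,\dots,k+2p-1$. Row $n$ of $\cS$ therefore contains the
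columns $1,\dots,k$ and $k+1,k+3,\dots,k+2p-1$, but none of $k+2,k+4,\dots,k+2p$.

Factorize $A_0$ with the pattern $\cS$. The first $n-1$ rows of the factor are those of
$L_0$. In the last row, $|\ell_{n,k+1}|=\beta^{k+1}$ and
$\ell_{n,k+2r+1}=-\frac43\ell_{n,k+2r-1}$ for $1\le r<p$. Choose $p=O(k)$ with
$\beta^{k+1}(4/3)^{p-1}>1$. Then the last pivot $1-\sum_{j<n}\ell_{nj}^2$ is negative. By
continuity, the same holds for $A_\epsilon$ when $\epsilon$ is small.
\end{proof}

The pattern $\cS_k$ nevertheless contains a good factor whenever $\ln(mK)$ is small
compared with $K$. Scale $A$ so that $0\prec A\preceq4I$, and put
\[
 A(w)=(1-w)^2I+wA .
\]
Apply the Cholesky recurrences with pattern $\cS_k$ to $A(w)$, computing with polynomials
in $w$ modulo $w^K$. Since $A(0)=I$, every pivot has constant term $1$, so all square roots
and divisions are defined. The result is a matrix polynomial $\Pi(w)$ of degree less than
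$K$, obtained at $O(K^2)$ times the cost of IC($k$). That a good factor exists is closely
related to the decay results of~\cite{dms,etter}. The construction computes one without
forming any entry outside $\cS_k$.

\begin{theorem}[A level-$k$ factor for every SPD matrix]\label{thm:series}
Let $0\prec A\preceq4I$ and $k\ge1$. Put $\Lambda=\ln(156\,mK^5)$, $w_0=e^{-2\Lambda/K}$ and
$\sigma=4\sinh^2(\Lambda/K)$. For every ordering, the lower triangular matrix
$L=w_0^{-1/2}\Pi(w_0)$ has its pattern in $\cS_k$ and satisfies, in exact arithmetic,
\[
 A+\tfrac12\sigma I\preceq LL^T\preceq A+\tfrac32\sigma I .
\]
If $\Lambda\le K$, then $\sigma\le6\Lambda^2/K^2$.
\end{theorem}

\begin{proof}
Every principal submatrix of $A(w)$ is normal, with eigenvalues of the form
$(1-we^{\mathrm i\theta})(1-we^{-\mathrm i\theta})$ for real $\theta$. The complete
factorization $A(w)=L(w)L(w)^T$ with $L(0)=I$ thus exists and is analytic for $|w|<1$. The
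off-diagonal entries of $A(w)$ are $O(w)$, so induction on the recurrences gives
$\ell_{ij}(w)=O(w^{\lev(i,j)+1})$ for $i>j$. The entries outside $\cS_k$ therefore vanish
modulo $w^K$, and $\Pi(w)$ is the Taylor polynomial of $L(w)$ of degree $K-1$.

For $|w|=1-1/K$, the principal submatrices of $A(w)$ have norm at most $4$, and their
inverses have norm at most $K^2$. The entries of each Schur complement then have modulus at
most $4+16K^2\le20K^2$. Each pivot is the reciprocal of an entry of one of these inverses,
and so has modulus at least $K^{-2}$. Hence $|\ell_{ij}(w)|\le20K^3$. By Cauchy's estimate,
the entries of the $K$ coefficient matrices of $\Pi$ have modulus at most $20eK^3\le55K^3$.
Each of these matrices therefore has norm at most $55mK^3$.

Since $A(w)$ has degree $2<K$, the difference $\Pi(w)\Pi(w)^T-A(w)$ consists of the terms of
degree at least $K$ in the product. Using $1-w_0\ge1-e^{-1/K}\ge1/(2K)$, we obtain
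\[
 \|\Pi(w_0)\Pi(w_0)^T-A(w_0)\|\le w_0^K(55mK^4)^2\le\frac1{8K^2}\le\frac{(1-w_0)^2}2 .
\]
Finally, $\sigma=(1-w_0)^2/w_0$ and $A(w_0)=w_0(A+\sigma I)$, so division by $w_0$ gives the
result. The last statement follows from $4\sinh^2x\le6x^2$ on $[0,1]$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The effect of the fill level can be read from the frequency with which a random walk
completes a discarded fill walk. This gives a priori bounds on the preconditioned spectrum
that hold for every ordering and are unaffected by diagonal scaling.

\emph{Symmetric H-matrices.} Up to a constant, IC($k$) is at least as good as the complete
factorization of $A+\delta_k\diag(A)$, and the order of $\delta_k$ cannot be improved. The
bound persists in floating-point arithmetic under~\eqref{eq:margin}. For uniformly elliptic
grid operators in two or more dimensions, IC($k$) is spectrally equivalent to $A+K^{-2}I$.

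\emph{Nonsymmetric H-matrices.} The convergence factor of ILU($k$) is at most
$\rho(|J|)^{k+2}$, with equality for directed cycles. The quadratic improvement with $k$
therefore does not extend to this class.

\emph{General SPD matrices.} IC($k$) can break down at any prescribed level on a matrix of
bounded condition number. The power series variant does not break down, and it is
equivalent to a shift of order $K^{-2}\ln^2(mK)$ when $K\ge\ln(156\,mK^5)$.

These results concern orders of magnitude, and we have not tried to optimize the constants.
The second term in $\delta_k$ is the smaller one only when $k$ is at least several tens, and
Theorem~\ref{thm:series} is not proposed as a practical algorithm. It remains open to find a
condition, weaker than the H-matrix property, that explains the quadratic behaviour of the
classical recurrences on structural matrices such as {\tt bcsstk24}.

\end{document}
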